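# k-node-disjoint hop-constrained survivable networks: a counting proof of the integer programming formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**
In the k-node-disjoint hop-constrained network design problem, one looks for a cheapest subgraph in which each prescribed pair of nodes is linked by $k$ node-disjoint paths with at most $L$ edges. Diarrassouba, Mahjoub, Mahjoub and Yaman showed that, for $L\in\{2,3\}$ and any $k$, the solutions are exactly the 0–1 vectors satisfying the cut, path-cut, node-cut and node-path-cut inequalities. We give a short, self-contained proof of this theorem. Its core is a double count: in a smallest counterexample, $n$ blocking sets of size $k$ could be rearranged into $n+1$ blocking sets, each of size at least $k$. The proof uses no auxiliary graph, no flow and no alternating path, and it does not assume Menger's or Kőnig's theorem.

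**Keywords** Survivable network · Hop constraint · Node-disjoint paths · Integer programming formulation · Double counting

## 1 Introduction

A telecommunication network should keep carrying its traffic when some nodes fail, and the remaining routes should be short. Both requirements are met if every origin is linked to its destination by several disjoint paths with few edges.

Let $G=(V,E)$ be an edge-weighted undirected graph, $D$ a set of pairs of distinct nodes, called *demands*, and $k\ge1$, $L\ge2$ two integers. An *$L$-$st$-path* is a path between $s$ and $t$ having at most $L$ edges. A set $F\subseteq E$ is a *solution* if $(V,F)$ has $k$ node-disjoint $L$-$st$-paths for each $(s,t)\in D$. The *k-node-disjoint hop-constrained network design problem* (kNDHP) asks for a solution of least weight. This paper concerns the description of the solutions by linear inequalities in the edge variables when $L\in\{2,3\}$.

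### 1.1 Node version with bounds

In [2], Dahl introduces the path-cut inequalities for a single path. The case $k=2$ is studied by Diarrassouba et al. [3] for $L\le3$, and by Huygens and Mahjoub [6] for $L=4$.

In [4, Theorem 1], Diarrassouba, Mahjoub, Mahjoub and Yaman establish the formulation considered here, for arbitrary $k$. They build a directed graph with two copies of each inner node. Since disjoint paths of that graph may meet in $G$, they alternate maximum flow computations with node deletions. They conclude with the max-flow min-cut theorem and a correspondence between cuts due to Bendali et al. [1].

### 1.2 Min–max theorems with bounds

In [10], Lovász, Neumann-Lara and Plummer prove the following. If $s,t$ are nonadjacent and $L\in\{2,3,4\}$, then the largest number of node-disjoint $L$-$st$-paths equals the least number of nodes, other than $s$ and $t$, that meet all $L$-$st$-paths. In [7], Itai, Perl and Shiloach compute such paths by matching and flow techniques.

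Combined with a partition of the nodes by distance from $s$, this equality already gives a shorter route to the formulation than that of [4]. The work then lies in the equality. One can derive it from Menger's theorem, of which Göring [5] gives a short proof. For $L=3$, one can also remove the common neighbours of $s$ and $t$ and apply Kőnig's theorem to the bipartite graph between their other neighbours. This last route is the simplest earlier one that we know.

Kőnig's theorem has several short proofs. In [9], Lovász takes an edge-minimal subgraph and combines two covers. In [11], Rizzi treats paths and cycles separately and then argues at a node of degree at least three. In [12, Section 1.3], Sebő decomposes the union of two maximum matchings and exchanges edges along an alternating path.

### 1.3 Contribution

We replace both the reduction and the theorem it reduces to by one count, carried out in the network itself. Common neighbours and the case $L=2$ need no separate argument. Table 1 lists what each proof requires once its references are unfolded.

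**Table 1** Proofs of the formulation for $L\le3$

| Approach | Ingredients |
|---|---|
| Flows [4] | Auxiliary digraph, iterated flows and deletions, integral max-flow min-cut theorem, cut correspondence of [1] |
| Through Menger's theorem | Distance partition, reduction to paths of unrestricted length, a proof of Menger's theorem |
| Through Kőnig's theorem | Distance partition, removal of common neighbours, reduction to matchings, a proof of Kőnig's theorem |
| This paper | Distance partition, one induction closed by a double count |

The statements of Lemma 1 and Theorem 1 below are due to [10] and [4], respectively. Our contribution is the proof of Lemma 1, which we have not seen elsewhere. It combines two known ideas. Choosing one extremal set for each obstruction and superposing these sets comes from Lovász's proof of the perfect graph theorem [8]. Cutting node weights at opposite thresholds is the standard way of rounding fractional covers in bipartite graphs. The distance partition is also standard; see [6] and [4, Section 6.2.2].

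We use the following notation. Graphs are finite and loopless, and may have parallel edges. The *inner nodes* of an $st$-path are its nodes other than $s$ and $t$. Distinct $st$-paths are *node-disjoint* if they share no inner node. Deleting a node set $Z$ from $G$ gives the graph $G\setminus Z$. The edges of $G$ with exactly one end in $W$ form the set $\delta_G(W)$. For $T\subseteq E$, we write $x(T)=\sum_{e\in T}x(e)$.

Section 2 states the formulation and contains the whole proof. Section 3 discusses two consequences, and Section 4 concludes.

## 2 Integer programming formulation

Let $(s,t)\in D$, and let $Z\subseteq V\setminus\{s,t\}$ with $0\le|Z|\le k-1$. An *$st$-cut* of $G\setminus Z$ is a set $\delta_{G\setminus Z}(W)$ with $W\subseteq V\setminus Z$, $s\in W$ and $t\notin W$. Given a partition $(V_0,\dots,V_{L+1})$ of $V\setminus Z$ into nonempty sets with $s\in V_0$ and $t\in V_{L+1}$, the edges joining sets $V_i,V_j$ with $|i-j|\ge2$ form an *$L$-$st$-path-cut* of $G\setminus Z$. For all such $(s,t)$ and $Z$, consider the inequalities

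$$x(T)\ge k-|Z|\qquad\text{for every $st$-cut $T$ of }G\setminus Z,\tag{1}$$

$$x(T)\ge k-|Z|\qquad\text{for every $L$-$st$-path-cut $T$ of }G\setminus Z.\tag{2}$$

For $Z=\emptyset$, these are the $st$-cut and $L$-$st$-path-cut inequalities of [4]. For $Z\ne\emptyset$, they are its $st$-node-cut and $L$-$st$-node-path-cut inequalities.

In a graph where $s$ and $t$ are nonadjacent, call *blocker* a set of nodes, other than $s$ and $t$, that meets every $L$-$st$-path.

**Lemma 1** *Let $L\in\{2,3\}$, let $r$ be an integer, and let $s,t$ be distinct nonadjacent nodes of a graph $H$. If every blocker of $H$ has at least $r$ nodes, then $H$ has at least $r$ node-disjoint $L$-$st$-paths.*

*Proof* We use induction on $r$, the case $r\le0$ being trivial. Suppose that $r\ge1$ and that $H$ does not have $r$ such paths. Let $P_1,\dots,P_n$, $n\ge0$, be all the $L$-$st$-paths of $H$.

Deleting the inner nodes of $P_j$ leaves a graph without $r-1$ node-disjoint $L$-$st$-paths. By induction, that graph has a blocker with at most $r-2$ nodes. Adding the inner nodes of $P_j$ to it gives a blocker $Z_j$ of $H$. As $|Z_j|\ge r$ and $L\le3$, the path $P_j$ has exactly two inner nodes, and $|Z_j|=r$. In particular, no $st$-path has length 2, so the neighbourhoods $N(s)$ and $N(t)$ are disjoint.

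Let $w(v)$ be the number of indices $j$ with $v\in Z_j$. Each $L$-$st$-path $(s,a,b,t)$ meets all of $Z_1,\dots,Z_n$, and meets its own blocker twice. Hence

$$w(a)+w(b)\ge n+1.$$

It follows that each of the sets

$$Y_i=\{a\in N(s): w(a)>i\}\ \cup\ \{b\in N(t): w(b)>n-i\},\qquad i=0,\dots,n,$$

is a blocker. Since $N(s)\cap N(t)=\emptyset$, a node $v$ lies in $Y_i$ for at most $w(v)$ values of $i$. Therefore

$$(n+1)\,r\ \le\ \sum_{i=0}^{n}|Y_i|\ \le\ \sum_{v}w(v)\ =\ \sum_{j=1}^{n}|Z_j|\ =\ n\,r,$$

which contradicts $r\ge1$. □

**Theorem 1** *Let $L\in\{2,3\}$ and $k\ge1$. A vector $x\in\{0,1\}^E$ is the incidence vector of a solution of the kNDHP if and only if it satisfies (1) and (2).*

*Proof* Let $F=\{e\in E: x(e)=1\}$, and fix a demand $(s,t)$.

*Necessity.* Among $k$ node-disjoint $L$-$st$-paths in $F$, at least $k-|Z|$ avoid $Z$. Each of these meets every $st$-cut of $G\setminus Z$. It also meets every $L$-$st$-path-cut, since going from $V_0$ to $V_{L+1}$ without skipping a set takes at least $L+1$ edges. As the paths share no edge, (1) and (2) hold.

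*Sufficiency.* Let $m$ be the number of edges of $F$ joining $s$ and $t$, and let $H$ be $(V,F)$ without these edges. We show that every blocker $Z$ of $H$ has at least $k-m$ nodes. Lemma 1 then gives at least $k-m$ node-disjoint $L$-$st$-paths in $H$, and the $m$ edges supply the others.

We may assume $|Z|\le k-1$. For $i=0,\dots,L$, let $V_i$ be the set of nodes at distance $i$ from $s$ in $H\setminus Z$, and let $V_{L+1}$ be the rest of $V\setminus Z$. As $Z$ is a blocker, $t\in V_{L+1}$. Let $T$ be the set of edges of $G\setminus Z$ joining sets $V_i,V_j$ with $|i-j|\ge2$. By the definition of distance, no edge of $H$ lies in $T$, so $x(T)=m$.

If no $V_i$ is empty, then $T$ is an $L$-$st$-path-cut of $G\setminus Z$. If some $V_i$ is empty, then $T$ contains the $st$-cut $\delta_{G\setminus Z}(V_0\cup\dots\cup V_{i-1})$. Thus (2) or (1) gives $m=x(T)\ge k-|Z|$, as required. □

Theorem 1 of [4] is the case $L=3$, with the inequalities for $Z=\emptyset$ placed in the hypothesis. With edge weights $c$, we also recover formulation (7) of [4]: for $L\in\{2,3\}$, the kNDHP is the program

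$$\min\{cx : x\in\{0,1\}^E\text{ satisfies (1) and (2)}\}.$$

## 3 Consequences

Nothing in this section is needed for the proof above.

### 3.1 Bipartite matchings

Theorem 1 contains Kőnig's theorem, which is why we did not allow ourselves to quote the latter. Let $B$ be a bipartite graph whose node covers all have at least $k$ nodes. Form $G$ by joining a new node $s$ to every node of one side and a new node $t$ to every node of the other. Take $D=\{(s,t)\}$ and $L=3$. The 3-$st$-paths of $G$ correspond to the edges of $B$.

Let $T$ be an $st$-cut or a 3-$st$-path-cut of $G\setminus Z$. Choose from each edge of $T$ an end other than $s$ and $t$. Together with $Z$, these nodes meet every 3-$st$-path, so they cover $B$, and $|T|+|Z|\ge k$. The all-ones vector therefore satisfies (1) and (2), and Theorem 1 yields a matching of $B$ with $k$ edges.

### 3.2 The kNDHP with $L=4$

The proof of Theorem 1 uses the bound $L\le3$ only through Lemma 1. Our count does not prove that lemma for $L=4$, since a path may then have three inner nodes. The next statement therefore relies on [10].

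**Corollary 1** *Theorem 1 also holds for $L=4$ and every $k\ge1$.*

*Proof* In the proof of Theorem 1, replace Lemma 1 by the case $L=4$ of the theorem of Lovász, Neumann-Lara and Plummer stated in Section 1.2. □

The case $k=2$ is the node-disjoint formulation of [6]. For $L=5$, the statement already fails when $k=2$; see [6] and [4, Fig. 4].

## 4 Conclusion

We have proved from first principles that inequalities (1) and (2), with 0–1 variables, formulate the kNDHP for $L\in\{2,3\}$ and every $k$. A distance partition shows that the inequalities exclude small blockers, and a double count shows that the required paths then exist.

The count is an existence argument. It does not replace the polynomial-time separation procedures of [4], for which flow or matching algorithms remain the appropriate tools.

## References

1. Bendali F, Diarrassouba I, Mahjoub AR, Mailfert J (2010) The k edge-disjoint 3-hop-constrained paths polytope. Discret Optim 7:222–233
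2. Dahl G (1999) Notes on polyhedra associated with hop-constrained paths. Oper Res Lett 25:97–100
3. Diarrassouba I, Kutucu H, Mahjoub AR (2016) Two node-disjoint hop-constrained survivable network design and polyhedra. Networks 67:316–337
4. Diarrassouba I, Mahjoub M, Mahjoub AR, Yaman H (2018) k-node-disjoint hop-constrained survivable networks: polyhedral analysis and branch and cut. Ann Telecommun 73:5–28
5. Göring F (2000) Short proof of Menger's theorem. Discret Math 219:295–296
6. Huygens D, Mahjoub AR (2007) Integer programming formulations for the two 4-hop-constrained paths problem. Networks 49:135–144
7. Itai A, Perl Y, Shiloach Y (1982) The complexity of finding maximum disjoint paths with length constraints. Networks 12:277–286
8. Lovász L (1972) Normal hypergraphs and the perfect graph conjecture. Discret Math 2:253–267
9. Lovász L (1975) Three short proofs in graph theory. J Comb Theory Ser B 19:269–271
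10. Lovász L, Neumann-Lara V, Plummer M (1978) Mengerian theorems for paths of bounded length. Period Math Hung 9:269–276
11. Rizzi R (2000) A short proof of König's matching theorem. J Graph Theory 33:138–139
12. Sebő A (2026) Matchings: source, goal and faithful companion. arXiv:2602.03966
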